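# The Metric Pickup and Delivery Traveling Salesman Problem with LIFO Loading Is NP-Hard to Approximate within Any Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Traveling Salesman Problem with Pickup and Delivery and LIFO Loading* (TSPPDL), an uncapacitated vehicle carries $n$ loads from their origins to their destinations and may only unload the most recently collected load still on board. This paper considers symmetric costs satisfying the triangle inequality. Without the loading rule, a constant-factor approximation is elementary. We prove that with the rule none exists unless P = NP. We also determine the best possible ratio, up to a constant factor, in terms of the quotient $\Delta$ of the largest and smallest positive costs. For every sufficiently large fixed $\Delta$, approximation within $\Omega(\log\log\Delta)$ is NP-hard, and a polynomial-time algorithm attains $O(\log\log\Delta)$. In terms of $n$, the hardness factor is $\Omega(\log\log\log n)$. Unless P = NP, it follows that no relaxation solvable in polynomial time has a bounded integrality gap.

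Keywords: traveling salesman problem, pickup and delivery, LIFO, hardness of approximation, integrality gap.

## 1 Introduction

The *Traveling Salesman Problem with Pickup and Delivery* (TSPPD) asks for a cheapest route on which one vehicle collects a set of loads and brings each to its destination. When the loads are kept in a stack, they must leave the vehicle in Last-In First-Out (LIFO) order. The resulting problem is the TSPPDL, a basic model for rear-loaded vehicles.

Work on the TSPPDL has mostly been computational. Carrabs et al. [3, 4] developed a branch-and-bound algorithm and a variable neighborhood search, and Li et al. [15] based a heuristic on the representation of routes by trees. Cordeau et al. [8] described feasible routes as nested palindromes and gave integer formulations, valid inequalities and a branch-and-cut algorithm. With all their inequalities, the gap between the root bound and the best known route still exceeded 20% on some instances with 25 requests. This raises a basic question: can any efficient method, whether it produces routes or lower bounds, guarantee a bounded gap?

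For metric costs, the neighboring problems suggest a positive answer. The TSPPD is approximated within a constant by driving twice around a traveling salesman tour. Cordeau et al. [8] single out two extreme shapes of LIFO routes, and both can be optimized within a constant. Carrying one load at a time gives the stacker crane problem of Frederickson et al. [12]. Performing all pickups first gives a metric traveling salesman path problem on the requests. To our knowledge, the strongest published hardness factor for the metric TSPPDL is the constant inherited from the metric TSP (see Karpinski et al. [14]).

We show that the answer is negative unless P = NP. The difficulty comes from the nesting of palindromes, which allows one stretch of driving to serve requests of many different lengths at once. We construct instances in which this sharing is either perfect or loses a fixed fraction at every length scale, and it is NP-hard to tell which. We also give an algorithm showing that the resulting hardness factor has the right dependence on the range of the costs.

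Related problems have been studied from the same angle. Toulouse [18] and Alfandari and Toulouse [1] consider several stacks with separate pickup and delivery tours. Superconstant hardness is known for the TSP with general precedence constraints (Charikar et al. [5]) and, under the Exponential Time Hypothesis, for capacitated dial-a-ride (Zhao and Xiao [20]). Neither general precedences nor a capacity is available in our setting.

Our reduction uses several known ideas. The passage from label cover to covering is due to Lund and Yannakakis [16] and Feige [11]. Cohen-Addad et al. [7] proved, under randomized reductions, that maximum coverage remains hard for set systems of large girth. Section 3 gives a deterministic variant with the parameters we need. Large girth was used to control paths in undirected networks by Andrews [2], and nested scales were used for scheduling lower bounds by Chuzhoy and Naor [6]. The new steps are the composition of covering problems through the stack, and the proof that an arbitrary LIFO route can be made to respect this composition at the loss of a factor of two.

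Section 2 defines the problem and states the results. Section 3 constructs the covering systems, and Section 4 turns them into TSPPDL instances. The algorithm is given in Section 5. Section 6 draws consequences for relaxations and for vehicles with several stacks, and conclusions follow in Section 7.

## 2 Problem Description

As in [8], the node set is $N=\{0,\ldots,2n+1\}$ and the requests are indexed by $P=\{1,\ldots,n\}$. Request $i$ has pickup node $i^+=i$ and delivery node $i^-=n+i$. Nodes $0$ and $2n+1$ are copies of the same depot. A *route* is a Hamiltonian path from $0$ to $2n+1$ in which each delivery removes the load on top of the stack. The minimum cost of a route is denoted by OPT.

All instances in this paper are *metric*: the costs $c(u,v)$ are nonnegative and symmetric, and satisfy the triangle inequality. The *spread* $\Delta$ is the largest cost divided by the smallest positive cost.

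### 2.1 Main results

**Theorem 1.** There is an absolute constant $\gamma>0$ such that, unless P = NP:

a) for every sufficiently large fixed integer $\Delta$, no polynomial-time algorithm approximates the metric TSPPDL within $\gamma\log\log\Delta$ on instances with integer costs at most $\Delta$;

b) no polynomial-time algorithm approximates the metric TSPPDL within $\gamma\log\log\log n$ for all sufficiently large $n$.

**Theorem 2.** The metric TSPPDL has a deterministic polynomial-time approximation algorithm with ratio
$$66+48\ln\left(2+\tfrac12\ln\min\{n,\Delta\}\right).$$

Thus, unless P = NP, the best ratio for spread at most $\Delta$ is $\Theta(\log\log\Delta)$.

### 2.2 The structure of routes

A *block* with root $i$ is a sequence $(i^+,B_1,\ldots,B_s,i^-)$, where $s\ge0$ and $B_1,\ldots,B_s$ are blocks. Their roots $i_1,\ldots,i_s$ are the *children* of $i$. A route is a concatenation of blocks between the two depots, so it defines a *nesting forest* on $P$. Deleting both nodes of a request preserves the LIFO order and does not increase the cost.

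The *length* of request $i$ is $\ell(i)=c(i^+,i^-)$. Its *skeleton* is the walk
$$(i^+,i_1^+,i_1^-,\ldots,i_s^+,i_s^-,i^-).$$
Its *excess* $\xi(i)\ge0$ is the cost of the skeleton minus $\ell(i)$. We also use the distance
$$\rho(i,k)=c(i^+,k^+)+c(i^-,k^-),$$
which extends in the same way to all ordered pairs of nodes.

**Proposition 1.**

a) A block with root $i$ costs $\ell(i)$ plus the sum of all excesses in the block. Hence a route of cost $L$ satisfies
$$\sum_{i\text{ a root}}\ell(i)+\sum_{i\in P}\xi(i)\le L. \tag{1}$$

b) If $k$ is a descendant of $i$ and $X$ is the sum of the excesses on the forest path between them, then this path has $\rho$-length at most $X+\ell(i)-\ell(k)$.

**Proof.** A block is obtained from the step $(i^+,i^-)$ by repeatedly replacing the step of a request with its skeleton. Each replacement adds the excess of that request, which gives a). If $k$ is a child of $i$, the skeleton of $i$ costs at least $\rho(i,k)+\ell(k)$. Thus $\rho(i,k)\le\xi(i)+\ell(i)-\ell(k)$, and summing along the path gives b). □

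## 3 Covering Systems

A *system* consists of a set $U$ of *inputs*, a set $O$ of $M|U|$ *outputs*, and a set of *rules*. Each rule has one input and an ordered list of $M$ distinct outputs, which it *covers*. The *incidence graph* joins each rule to its input and to its outputs.

Fix an integer $K\ge1$ and put
$$\delta=2^{-16K-6},\qquad h=2K/\delta,\qquad \beta=Mh+M+1. \tag{2}$$
A system is *exact* if one rule can be chosen for each input so that every output is covered exactly once. It is *deficient* if every set of at most $K|U|$ rules leaves at least $\delta|O|$ outputs uncovered. We show that these cases are hard to distinguish even when the incidence graph has no short cycles.

### 3.1 Label cover

A label cover instance consists of a bipartite multigraph $(V_1\cup V_2,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling *satisfies* $e=uv$, where $u\in V_1$, if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by a labeling.

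We use the theorem of Moshkovitz and Raz [17]. For every $\varepsilon>0$, which may depend on the input size, a 3SAT formula $\varphi$ can be transformed into a biregular instance with $|\varphi|^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ edges and $\log|\Sigma|\le\mathrm{poly}(1/\varepsilon)$. The value is $1$ if $\varphi$ is satisfiable and at most $\varepsilon$ otherwise. The running time is at most $|\varphi|^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$.

The following refinement uses standard transformations from [17] and Dinur and Harsha [9], which we recall for completeness.

**Proposition 2.** The instance can be taken to be $d$-regular on both sides, with $d\le\mathrm{poly}(1/\varepsilon)$.

**Proof.** Start with soundness $\varepsilon/3$. Replace each $v\in V_2$ of degree $k$ by $k$ copies. Join the $k$ edges at $v$ to these copies by an explicit $d_0$-regular bipartite expander with normalized second singular value at most $\varepsilon/3$, where $d_0=\mathrm{poly}(1/\varepsilon)$. Each expander edge inherits the end in $V_1$ and the map of the original edge. Suppose that a fraction $x_\tau$ of the original edges at $v$ project to $\tau$, and that a fraction $y_\tau$ of the copies are labeled $\tau$. By the expander mixing lemma, the satisfied fraction is at most
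$$\sum_\tau\left(x_\tau y_\tau+\tfrac{\varepsilon}{3}\sqrt{x_\tau y_\tau}\right)\le\max_\tau x_\tau+\tfrac{\varepsilon}{3}.$$
Thus the value grows by at most $\varepsilon/3$.

Next, interchange the sides. A new label of $v\in V_2$ is a tuple $(\sigma_e)_{e\ni v}$ for which all $\pi_e(\sigma_e)$ agree, and edge $e$ maps this tuple to $\sigma_e$. The value does not increase, since $v$ could be given the common projection in the previous instance. Labels are repeated as needed to obtain a common alphabet. If some vertex has no such tuple, then $\varphi$ is unsatisfiable, and we output two vertices joined by $\lceil1/\varepsilon\rceil$ edges with distinct constant maps.

Apply the first step again, which gives degrees $d_0^2$ and $d_0$. Finally, take $d_0$ copies of each vertex on the side of degree $d_0^2$, together with its edges. This leaves the value unchanged and gives $d=d_0^2$. Every step preserves value $1$. □

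### 3.2 Removing short cycles

Given a perfect matching between two disjoint node sets, an *exchange* replaces two of its edges $xy,x'y'$ by $xy',x'y$. The next argument is in the tradition of Erdős and Sachs [10].

**Proposition 3.** Consider a graph of maximum degree at most $b$, where $b\ge2$, and call a cycle *short* if it has at most $g$ edges. Suppose that some edge-disjoint matchings are designated, each with at least $4b^g$ edges, and that $z$ designated edges lie on short cycles. In polynomial time one can find at most $gz$ exchanges after which no designated edge lies on a short cycle.

**Proof.** Let $k\le g$ be the least length of a cycle through a designated edge, and let $xy$ be such an edge. Fewer than $4b^g$ nodes are within distance $g$ of $x$ or $y$. Choose an edge $x'y'$ of the same matching that avoids these nodes, and exchange the two edges.

A short cycle through a new edge cannot pass between $\{x,y\}$ and $\{x',y'\}$ along old edges. It therefore consists of both new edges, a path from $x$ to $y$, and a path from $x'$ to $y'$. Before the exchange these paths formed short cycles with $xy$ and $x'y'$. Hence the new cycle has at least $2k$ edges, and the number of designated edges on short cycles has not increased.

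No designated edge now lies on a cycle of length less than $k$, and fewer lie on cycles of length $k$. Each value of $k$ thus accounts for at most $z$ exchanges. □

### 3.3 Hard systems of large girth

Write $T(K)$ for any bound of the form $2^{2^{2^{O(K)}}}$.

**Proposition 4.** Given $\varphi$ and $K$, a system with the following properties can be constructed deterministically in time $|\varphi|^{O(1)}T(K)$:

a) $2\le M\le 2^{O(K)}$;

b) its incidence graph has maximum degree at most $b=2^{\mathrm{poly}(K)}$ and no cycle with at most $6\beta$ edges;

c) it is exact if $\varphi$ is satisfiable, and deficient otherwise.

**Proof.** Apply Proposition 2 with $\varepsilon=1/(64K^2)$. Let $f=|\Sigma|$ and $\eta=2^{-16K-1}$, and set
$$m=\lceil160K\eta^{-2}(4K\ln f+4)\rceil,\qquad M=dm,$$
$$b=2f+M+1,\qquad g=6\beta,\qquad q=64g^2b^{g+1}/\eta.$$
Then a) holds and $q=2^{2^{O(K)}}$.

*Construction.* We build an auxiliary graph whose nodes are grouped into *fibers* of $q$ nodes each.

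- Each label cover vertex $v$ has a fiber of inputs.
- Each pair $(v,\sigma)$ with $\sigma\in\Sigma$ has a fiber $R_{v,\sigma}$ of rules, perfectly matched to the inputs of $v$.
- Each edge $e=uv$ has $m$ fibers of *switches*. Each is perfectly matched to each of the $2f$ fibers $R_{u,\sigma}$ and $R_{v,\sigma}$.

A switch $z$ of $e=uv$, where $u\in V_1$, has two outputs $(z,0),(z,1)$ and a function $\theta_z:\Sigma\to\{0,1\}$. Its neighbor in $R_{u,\sigma}$ covers $(z,\theta_z(\pi_e(\sigma)))$. Its neighbor in $R_{v,\tau}$ covers $(z,1-\theta_z(\tau))$. The matchings at the switches and the functions $\theta_z$ are chosen below.

Every rule has $M$ outputs, which we order arbitrarily, and $|O|=2mq|E|=M|U|$. The auxiliary graph has maximum degree at most $b$. The incidence graph arises from it by splitting every switch in two, which cannot decrease the girth.

If a labeling $(\sigma_v)$ satisfies all edges, choose the rules of all fibers $R_{v,\sigma_v}$. Each input has one chosen rule. Each switch has two chosen neighbors, and they cover different outputs. Thus the system is exact, whatever the matchings and functions are.

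*A local condition.* For a set $S$ of rules, let $p_v(\sigma)=|S\cap R_{v,\sigma}|/q$ and $k_v=\sum_\sigma p_v(\sigma)$. Call $S$ *weak on* $e=uv$ if
$$k_u+k_v\le4K\quad\text{and}\quad\sum_\sigma p_u(\sigma)\,p_v(\pi_e(\sigma))\le\tfrac14. \tag{3}$$
We will ensure the following for every edge $e$.

(∗) Every set that is weak on $e$ leaves at least $\eta mq/4$ outputs of the switches of $e$ uncovered.

Assume (∗), let $\varphi$ be unsatisfiable, and let $|S|\le K|U|$. By regularity and Markov's inequality, at least half of the edges satisfy the first inequality of (3). Independently give each vertex $v$ the label $\sigma$ with probability $p_v(\sigma)/k_v$, or any label if $k_v=0$. An edge satisfying the first inequality but not the second has $k_uk_v\le4K^2$, so it is satisfied with probability greater than $1/(16K^2)$. Since the value is at most $\varepsilon$, at most a quarter of the edges are of this kind.

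Thus $S$ is weak on at least $|E|/4$ edges. It leaves at least $\eta mq|E|/16=\delta|O|$ outputs uncovered, so the system is deficient.

*Existence of the choices.* We add the switches of one edge $e=uv$ at a time, ensuring (∗) and keeping the girth of the auxiliary graph above $g$. Initially the graph is a forest. Choose the $2fm$ matchings and the functions $\theta_z$ for $e$ independently and uniformly at random.

Fix a set $S$ of rules of $u$ and $v$ that is weak on $e$. Let $X$ count the switches $z$ of $e$ for which $(z,1)$ is uncovered. The neighbors of a given switch are independent and uniform in their fibers. By (3), each of the following events has probability at most $1/4$:

- more than $16K$ of the neighbors belong to $S$;
- for some $\sigma$, the neighbors in $R_{u,\sigma}$ and $R_{v,\pi_e(\sigma)}$ both belong to $S$.

If neither occurs, the requirement that all neighbors in $S$ cover $(z,0)$ prescribes at most $16K$ values of $\theta_z$, without conflict. Therefore $\mathbb E X\ge\eta mq$.

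Reveal one at a time the switches matched to the rules of $S$, and then the functions $\theta_z$. There are at most $5Kmq$ steps. Each changes the conditional expectation of $X$ by at most $2$, because transposing two switches in one matching affects only those switches. Azuma's inequality gives
$$\Pr[X<\eta mq/2]\le\exp\left(-\frac{\eta^2mq}{160K}\right)\le f^{-4Kq}\exp(-4q).$$
The number of sets containing at most $4Kq$ of the $2fq$ rules is at most $f^{4Kq}(1+1/f)^{2fq}\le f^{4Kq}\exp(2q)$. With probability greater than $1/2$, we therefore have $X\ge\eta mq/2$ for all weak sets simultaneously.

A cycle with at most $g$ edges must contain a new switch. It is determined by that switch and its sequence of fibers, for which there are at most $2mqb^g$ choices. Reveal the edges along one such sequence. To complete a cycle, the last edge must be previously unrevealed and return to the starting switch. This has probability at most $1/(q-g)\le2/q$. The expected number of such cycles is thus at most $4b^{g+1}$, and with probability at least $1/2$ there are at most $8b^{g+1}$.

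Take an outcome with both properties, and apply Proposition 3 to the new matchings. At most $8g^2b^{g+1}$ exchanges remove all short cycles. They decrease each $X$ by at most $16g^2b^{g+1}\le\eta mq/4$, so (∗) holds.

*Running time.* There are $(q!)^{2fm}2^{fmq}$ choices for one edge, and (∗) can be checked by examining $2^{2fq}$ sets. The girth is checked in time polynomial in the size of the graph. Exhaustive search, edge by edge, therefore takes time $|\varphi|^{O(1)}T(K)$. □

## 4 Reduction to the TSPPDL

We now arrange copies of the system in $h$ levels. An input becomes a request, each of its rules becomes a shortest path for that request, and the outputs become shorter requests along the path. These serve in turn as inputs of the next level.

### 4.1 Construction of the instance

Define the integers $\lambda_j=\beta^{h-j}h^j$ for $j=0,\ldots,h$. By (2),
$$\lambda_{j-1}=M\lambda_j+(M+1)\frac{\lambda_j}{h}=\beta\,\frac{\lambda_j}{h}\qquad(j=1,\ldots,h). \tag{4}$$

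Let $q'=4(b+1)^{9\lambda_0}$. For $j=1,\ldots,h$, take $q'M^{j-1}$ copies of the system of Proposition 4, said to be of *level* $j$. For $j<h$, join the outputs of level $j$ to the inputs of level $j+1$ by a perfect matching, whose edges are called *links*. Let $I$ be the graph formed by all the incidence graphs and links. By Proposition 3, we can choose the matchings so that
$$\text{no link lies on a cycle of }I\text{ with at most }9\lambda_0\text{ edges.} \tag{5}$$

The requests are as follows:

- the inputs of level $1$ are the requests of level $0$;
- for $0<j<h$, the links between levels $j$ and $j+1$ are the requests of level $j$;
- the outputs of level $h$ are the requests of level $h$.

A rule of level $j$ thus has a request of level $j-1$ as input and $M$ requests of level $j$ as outputs. Write $\lambda(i)=\lambda_j$ when request $i$ has level $j$.

We define an undirected network $G$ on the pickup nodes, the delivery nodes and the depot. Each request $i$ has a *request edge* $i^+i^-$ of length $\lambda(i)$. A rule of level $j$ with input $i$ and outputs $i_1,\ldots,i_M$ contributes the $M+1$ *connectors*
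$$i^+i_1^+,\quad i_1^-i_2^+,\quad\ldots,\quad i_{M-1}^-i_M^+,\quad i_M^-i^-,$$
each of length $\lambda_j/h$. Together with the request edges of the outputs, they form the *rule path*, which has length $\lambda(i)$ by (4). Finally, the depot is joined to every other node by an edge of length $\lambda_0$.

The costs $c$ are the shortest path distances in $G$. They are integers not exceeding $2\lambda_0=2^{2^{O(K)}}$. The whole construction takes time $|\varphi|^{O(1)}T(K)$.

### 4.2 Nearly shortest walks

A route need not follow rule paths, so we must control all other ways of crossing $G$.

**Proposition 5.** Let $Q$ be a simple path in $G$ from $i^+$ to $i^-$ of length less than $2\lambda(i)$, other than the request edge of $i$. Suppose that $Q$ uses the edge of every request $k\ne i$ whose two nodes lie on $Q$. Then $Q$ is the path of a rule with input $i$.

**Proof.** The path is too short to visit the depot. Adding the edge of $i$ gives a cycle $C$ of length less than $3\lambda(i)$. By assumption, $C$ meets each request at most once, either in one node or along its edge. It therefore determines a cyclic sequence of distinct requests $k_1,\ldots,k_s$, in which $k_t$ and $k_{t+1}$ are joined by a connector of some rule $r_t$. Connectors have length at least one, so $s<3\lambda_0$.

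Form a closed walk in $I$ by going from $r_{t-1}$ to $r_t$ through $k_t$, for each $t$. This passage has two edges if the rules belong to the same copy of the system. Otherwise it has three, the middle one being the link $k_t$. The walk has fewer than $9\lambda_0$ edges and uses each link at most once. An edge used exactly once by a closed walk lies on a cycle no longer than the walk. By (5), no link is used.

All the rules therefore belong to one copy, say of level $j$, and $i$ has level $j-1$ or $j$. Every connector of $C$ has length $\lambda_j/h$, so (4) gives $s<3\beta$. The closed walk has fewer than $6\beta$ edges. If $r_{t-1}\ne r_t$, the edge between $k_t$ and $r_t$ is used exactly once, contrary to Proposition 4b).

Hence all connectors of $C$ belong to one rule. Then $C$ consists of the path of this rule and the edge of its input, and has length $2\lambda_{j-1}$. Since $2\lambda_{j-1}\ge3\lambda_j$, request $i$ cannot have level $j$. It is therefore the input. □

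A *derivation* of $i$ is a rooted tree whose vertices are labeled by requests, with root labeled $i$. The children of each non-leaf vertex are labeled by the outputs of one rule whose input labels that vertex. A single vertex is allowed.

**Proposition 6.** Let $Q$ be a walk in $G$ between $i^+$ and $i^-$, of length $\lambda(i)+x$. Then $x\ge0$. Moreover, there are a derivation of $i$ and an assignment of some traversals of request edges in $Q$ to distinct leaves, such that:

a) a traversal of the edge of $k$, if assigned, goes to a leaf labeled $k$;

b) the unassigned traversals of request edges have total length at most $2x$.

**Proof.** We use induction on the number of edges of $Q$, for all $i$ simultaneously.

If $x\ge\lambda(i)$, the whole walk has length at most $2x$, and nothing need be assigned. If $Q$ repeats a node, delete a closed subwalk, say of length $y$, and apply induction. This gives $x\ge y$ and leaves at most $2(x-y)+y\le2x$ unassigned. If $Q$ is the edge of $i$ or the path of a rule with input $i$, then $x=0$ and every traversal can be assigned.

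In the remaining case, Proposition 5 gives a request $k\ne i$ whose nodes lie on $Q$ but whose edge does not. Let $Q'$ be the subpath between $k^+$ and $k^-$, and obtain $Q''$ from $Q$ by replacing $Q'$ with the edge of $k$. The path $Q'$ is a proper subpath of $Q$. It has at least two edges, since connectors join different requests. Induction thus applies to both paths. Write their lengths as $\lambda(k)+x'$ and $\lambda(i)+x''$, so that $x=x'+x''\ge0$.

If the new traversal of $k$ in $Q''$ is assigned to a leaf, attach the derivation for $Q'$ at that leaf. At most $2x'+2x''$ remains unassigned. Otherwise keep the derivation for $Q''$ and leave all of $Q'$ unassigned. The unassigned length is then at most
$$\bigl(2x''-\lambda(k)\bigr)+\bigl(\lambda(k)+x'\bigr)\le2x.\qquad\square$$

In particular, $\ell(i)=\lambda(i)$ for every request.

### 4.3 The optimal cost

Let $n_j$ be the number of requests of level $j$, let $W_j=n_j\lambda_j$, and put $W=W_0$. Since $n_j=Mn_{j-1}$, equation (4) gives $W_{j-1}/W_j\le1+2/h$. As $(1+2/h)^h<8$,
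$$W_j\ge W/8\qquad(j=0,\ldots,h). \tag{6}$$

**Proposition 7.** If $\varphi$ is satisfiable, then $\mathrm{OPT}\le3W$. Otherwise $\mathrm{OPT}>KW/32$.

**Proof.** Suppose that $\varphi$ is satisfiable, and choose an exact set of rules in every copy. For a request $i$ of level less than $h$, take as its children the outputs of its chosen rule, in order. Every request of positive level then has exactly one parent. By (4) and induction from level $h$, the block of $i$ costs at most $\lambda(i)$. Serving the blocks of level $0$ one after another from the depot costs at most $3\lambda_0n_0=3W$.

Now let $\varphi$ be unsatisfiable, and suppose that some route has cost $L\le KW/32$. Realize the skeleton of each request $i$ as a walk in $G$, using request edges for the steps of its children and shortest paths for the other steps. This walk has length $\lambda(i)+\xi(i)$. Proposition 6 gives a derivation of $i$ in which its children are assigned to distinct leaves, except for children of total length at most $2\xi(i)$.

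Working upward in the nesting forest, attach the derivation of each assigned child at its leaf. We obtain a forest $\mathcal F$ of derivations in which every request labels some vertex. Its roots are the roots of the nesting forest and the unassigned children. By (1),
$$\text{the roots of }\mathcal F\text{ have total length at most }2L. \tag{7}$$

Fix $j\in\{1,\ldots,h\}$. By (4), the vertices of any one level in a derivation have total length at most that of its root. The number of vertices of level $j-1$ in $\mathcal F$ is therefore at most
$$\frac{2L}{\lambda_{j-1}}\le\frac{KW}{16\lambda_{j-1}}\le\frac{Kn_{j-1}}2,$$
where the last step uses (6). This also bounds the number of rules of level $j$ used in $\mathcal F$.

There are $n_{j-1}/|U|$ copies of level $j$, so at least half of them have at most $K|U|$ used rules. Each copy is deficient. Hence at least $\delta n_j/2$ requests of level $j$ are outputs of no used rule. Such requests can occur in $\mathcal F$ only as roots. Summing over $j$ and using (2), (6) and (7), we obtain
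$$2L\ge\sum_{j=1}^h\frac{\delta W_j}{2}\ge\frac{h\delta W}{16}=\frac{KW}{8}.$$
This contradicts $L\le KW/32$. □

**Proof of Theorem 1.** By Proposition 7, an algorithm with ratio $K/96$ on the constructed instances decides whether $\varphi$ is satisfiable. For some absolute constant $a$, the costs are at most $2^{2^{aK}}$ and the construction takes time at most $|\varphi|^{O(1)}2^{2^{2^{aK}}}$.

For a), take the constant $K=\lfloor a^{-1}\log_2\log_2\Delta\rfloor$. For b), take $K=\lfloor a^{-1}\log_2\log_2\log_2|\varphi|\rfloor$. In both cases the construction takes polynomial time. In the second, $n$ tends to infinity with $|\varphi|$ and $n\le|\varphi|^{O(1)}$, so $\log\log\log n=O(K)$. □

## 5 Approximation Algorithm

The algorithm gives each request a weight that pays for inserting it into any partial route. It then selects blocks of low cost per unit of weight until the remaining requests can be inserted cheaply. This scheme follows the relative greedy method of Zelikovsky [19] for Steiner trees. The main task is to find the blocks. We scale the costs so that the smallest positive cost is $1$.

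### 5.1 Request weights

Regard the depot as a request $0$ whose two nodes are both at the depot. Compute a minimum spanning tree of $P\cup\{0\}$ for the distance $\rho$, and root it at $0$. The *weight* $w(i)$ of $i\in P$ is the length of the edge to its parent in this tree. Write $w(S)$ for the total weight of $S$.

**Proposition 8.**

a) If a path through a set $S\subseteq P$ has $\rho$-length $Y$, then $w(S)\le Y+\max_{i\in S}w(i)$.

b) $w(P)\le(8+2\ln\min\{n,\Delta\})\,\mathrm{OPT}$.

**Proof.** For a), delete the tree edges longer than $\tau$. The requests of weight greater than $\tau$ lie in distinct components. By minimality of the tree, distinct components are at distance greater than $\tau$. The path thus has at least $|\{i\in S:w(i)>\tau\}|-1$ edges longer than $\tau$. Integrating over $0\le\tau<\max_{i\in S}w(i)$ proves a).

For b), partition the nesting forest of an optimal route into downward paths, continuing from each non-leaf to a longest child. Extend a path with top $y$ and leaf $k$ to the pair $(k^+,k^+)$, at cost $\ell(k)$. By Proposition 1b), the extended path has $\rho$-length at most $\ell(y)$ plus its excesses. Following the route connects all pairs $(v,v)$ to the depot at cost at most $2\,\mathrm{OPT}$. We obtain a connected network containing $P\cup\{0\}$, of length at most
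$$3\,\mathrm{OPT}+\sum_{y\text{ a top}}\ell(y).$$

For $\tau>0$, call a request *long* if its length is at least $\tau$. Consider the forest of long requests and their ancestors. Every long top is either a root or has a long sibling that continues the path of their parent. The number of long tops is therefore at most the number of leaves of this forest. These leaves are long and have disjoint blocks, so there are at most $\min\{n,\mathrm{OPT}/\max\{1,\tau\}\}$ of them.

No length exceeds $\min\{\Delta,\mathrm{OPT}\}$. Integration over $\tau$ gives $\sum_y\ell(y)\le(1+\ln\min\{n,\Delta\})\,\mathrm{OPT}$. Doubling and shortcutting the network proves b). □

### 5.2 Ordered blocks

Rank the requests by increasing $\ell(i)+w(i)$, breaking ties by index. A block is *ordered* if every child has smaller rank than its parent.

**Proposition 9.** For every $R\subseteq P$, there are disjoint ordered blocks on requests of $R$ with total cost at most OPT and total weight at least $w(R)/2-\mathrm{OPT}$.

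**Proof.** Restrict an optimal route to $R$, and consider the nesting forest and excesses of the result. Call $k$ a *record* if it has the largest rank in its block. For a record $k$, let $S_k$ contain the requests in whose block $k$ has the largest rank. The sets $S_k$ partition $R$, and each is an upward path starting at $k$. Let $X_k$ be its total excess.

For $i\in S_k$ we have $\ell(i)+w(i)\le\ell(k)+w(k)$. Proposition 1b) gives $\ell(k)-\ell(i)\le X_k$, so $w(i)\le w(k)+X_k$. It also shows that $S_k$ has $\rho$-length at most $X_k+w(k)$. By Proposition 8a),
$$w(S_k)\le2w(k)+2X_k.$$
Summing and using (1), we find that the records have weight at least $w(R)/2-\mathrm{OPT}$. Deleting all other requests leaves ordered blocks. □

To search for ordered blocks efficiently, we allow a request to occur several times and count its weight each time. Skeletons and excesses are then defined for occurrences, and Proposition 1a) still gives the cost of a block.

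**Proposition 10.** The occurrences in an ordered block $B$ can be partitioned, in polynomial time, into blocks that each contain no repeated request and have total cost at most $3c(B)$.

**Proof.** Let $y$ be the root, and start with the walk $(y^+,y^-)$. To *open* an occurrence is to replace its step by its skeleton, which makes its children *available*. Initially only $y$ is available. Process the requests by decreasing rank. If a request has exactly one available occurrence, open it. If it has several, leave them all closed. Since $B$ is ordered, no further occurrence of that request can become available later.

Let $X$ be the total excess of the opened occurrences. The final walk costs $\ell(y)+X$. By shortcutting, the opened occurrences form a block without repetitions of at most this cost.

Deleting closed subwalks from the final walk leaves a simple path of cost at least $\ell(y)$. If request $i$ has $s_i\ge2$ available occurrences left closed, at least $s_i-1$ of their steps are deleted. Thus $\sum_i(s_i-1)\ell(i)\le X$, and so $\sum_i s_i\ell(i)\le2X$.

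Repeat the procedure on the block of each of these closed occurrences. Each excess is counted once in its own block and at most twice toward the lengths of new roots. The total cost is at most $\ell(y)+3\sum\xi\le3c(B)$. □

Given $R$ and $\mu>0$, dynamic programming maximizes $w(B)-\mu c(B)$ over ordered blocks on $R$ with at most $n$ occurrences. Let $F(i,s)$ be the best value for root $i$ and $s$ occurrences. Let $H(i,v,s)$ be the best value of a sequence that starts at $i^+$, runs through ordered blocks whose roots have smaller rank than $i$, and ends at $v$. Here $s$ counts the occurrences in these blocks, and the weight of $i$ is excluded. Then $H(i,i^+,0)=0$ and, for $k\in R$ of smaller rank than $i$,
$$H(i,k^-,s)=\max_{v,\;1\le t\le s}\{H(i,v,s-t)-\mu c(v,k^+)+F(k,t)\},$$
$$F(i,s)=w(i)+\max_v\{H(i,v,s-1)-\mu c(v,i^-)\}.$$
Impossible states have value $-\infty$. There are $O(n^3)$ states.

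### 5.3 Construction of the route

Run the following procedure for each power of two $L$ between $1$ and $2(2n+1)\Delta$, and return the cheapest route found.

1. Set $R=P$.
2. While $w(R)>4L$, set $\mu=w(R)/(4L)$ and find an ordered block $B$ on $R$, with at most $n$ occurrences, such that $w(B)>\mu c(B)$. If there is none, abandon this value of $L$. Otherwise apply Proposition 10, select a resulting block $B'$ with $w(B')>\mu c(B')/3$, and remove its requests from $R$.
3. By doubling a minimum spanning tree, construct a tour through the depot and the first nodes of the selected blocks. Execute each block when its first node is reached.
4. Insert the requests of $R$, taking parents before children in the tree of Section 5.1. If $k$ is the parent of $i$, put $i^+$ just after $k^+$ and $i^-$ just before $k^-$. For $k=0$, use the two depot copies.

**Proof of Theorem 2.** The running time is polynomial, and Steps 3 and 4 respect the LIFO order. Consider the run with $\mathrm{OPT}\le L<2\,\mathrm{OPT}$. When $w(R)>4L$, the blocks of Proposition 9 have total cost at most $L$ and total weight greater than $w(R)/4=\mu L$. Hence $B$ exists, and $B'$ exists by averaging.

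Each selected block satisfies $c(B')\le12L\,w(B')/w(R)$. In the last iteration we bound $w(B')/w(R)$ by $1$. In every other iteration we bound it by the decrease of $\ln w(R)$. By Proposition 8b), the selected blocks have total cost at most $12L(1+\Lambda)$, where
$$\Lambda=\ln\left(2+\tfrac12\ln\min\{n,\Delta\}\right).$$

The tour in Step 3 costs at most $2\,\mathrm{OPT}$, and each block adds at most twice its own cost. Inserting $i$ in Step 4 adds at most $2\rho(i,k)=2w(i)$, for a total of at most $8L$. The route therefore costs at most
$$2\,\mathrm{OPT}+24L(1+\Lambda)+8L\le(66+48\Lambda)\,\mathrm{OPT}.\qquad\square$$

## 6 Consequences

Proposition 7 separates optimal values, so it limits lower bounds as well as heuristics.

**Proposition 11.** Unless P = NP, there is no polynomial-time computable lower bound $\mathrm{LB}\le\mathrm{OPT}$ and constant $C$ such that $\mathrm{OPT}\le C\cdot\mathrm{LB}$ on all metric instances.

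**Proof.** Take $K\ge96C$. By Proposition 7, $\mathrm{LB}\le3W$ if $\varphi$ is satisfiable, and $\mathrm{LB}>KW/(32C)\ge3W$ otherwise. □

By the equivalence of separation and optimization [13], this applies to the linear relaxations of the three formulations of Cordeau et al. [8]. It continues to apply after adding any family of valid inequalities that has polynomial encoding length and can be separated in polynomial time.

The results also extend to an uncapacitated vehicle with several stacks, in which each load stays in one stack until it is delivered.

**Proposition 12.** Unless P = NP, for every fixed number $s$ of stacks, the best polynomial-time approximation ratio on metric instances of spread at most $\Delta$ is $\Theta(\log\log\Delta)$, with constants depending on $s$.

**Proof.** Let $\mathrm{OPT}_s$ be the optimum with $s$ stacks. Restricting a route to the loads of each stack and concatenating the $s$ resulting routes gives $\mathrm{OPT}_s\le\mathrm{OPT}\le s\,\mathrm{OPT}_s$. This conversion takes polynomial time, so Theorems 1a) and 2 carry over with a loss of a factor $s$. □

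## 7 Conclusions

Unless P = NP, the LIFO rule alone turns uncapacitated metric pickup and delivery into a problem with no constant-factor approximation and no tractable relaxation of bounded gap. In terms of the spread, the best ratio is $\Theta(\log\log\Delta)$.

In terms of $n$ alone, our bounds do not meet: the best ratio lies between $\Omega(\log\log\log n)$ and $O(\log\log n)$. The hard instances are also very large and rely on having many shortest paths between the ends of a request. They do not settle whether a constant ratio is attainable in the Euclidean plane.
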